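\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{them}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newcommand{\CPL}{\mathcal{CPL}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Countably piecewise linear Lipschitz functions\\ and the spaces $c_0$ and $\ell_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng and Yang proved that a piecewise linear function between normed spaces is a linear operator plus a finite dimensional function. We study what survives of this representation when the space is covered by countably many pieces of arbitrary shape. Let $f$ be such a function between Banach spaces $X$ and $Y$, Lipschitz on bounded sets. If $X$ or $Y$ contains neither $c_0$ nor $\ell_1$, then the linear parts of $f$ on any two pieces with nonempty interior differ by a strictly singular operator. If $X$ contains neither space, then the representation holds with one fixed operator, up to an arbitrarily small error, on arbitrarily large balls of suitable infinite dimensional subspaces. Both conclusions fail for $X=Y=c_0$ and for $X=Y=\ell_1$. Between Hilbert spaces, the differences that occur are exactly the compact operators. For $X=Y=\ell_p$ with $1<p<\infty$, the Lipschitz condition can be relaxed to a H\"older condition of exponent $\alpha$ if and only if $\alpha>1/p$. We give consequences for vector optimization and for piecewise linear approximation.
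\end{abstract}

\section{Introduction}
Piecewise linear models go beyond linear vector optimization while keeping much of the structure found by Arrow, Barankin and Blackwell \cite{ABB}. For real normed spaces $X$ and $Y$, let $\LL(X,Y)$ be the space of continuous linear operators. Write $f\in\mathcal{PL}(X,Y)$ if $X$ is the union of finitely many polyhedra, on each of which $f$ agrees with a continuous affine function. Zheng and Yang \cite{ZY} developed a finite dimensional reduction for vector optimization problems with such data. It rests on the following representation \cite[Theorems 3.1 and 3.2]{ZY}.

\medskip
\noindent{\bf Theorem ZY.} {\it If $f\in\mathcal{PL}(X,Y)$, then there are closed subspaces $X_1,X_2$ with $X=X_1\oplus X_2$ and $\dim(X_2)<\infty$, and an operator $T\in\LL(X_1,Y)$, such that}
\begin{equation}\label{zy}
f(x_1+x_2)=Tx_1+f(x_2)\quad\forall (x_1,x_2)\in X_1\times X_2.
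\end{equation}

Thus all the pieces of $f$ share one linear part, up to operators of finite rank. The theorem also shows how small $\mathcal{PL}(X,Y)$ is. On $\ell_2$, soft thresholding and the metric projections onto $\{\|x\|_\infty\le1\}$ and $\{\|x\|_1\le1\}$ are basic tools of optimization (cf. \cite{DDD,DFL}), and each has countably infinitely many linear pieces. We ask whether a common linear part still exists for functions of this kind.

From now on $X$ and $Y$ are real Banach spaces, unless stated otherwise. For $D\subset X$, we call $f:D\to Y$ {\it countably piecewise linear}, and write $f\in\CPL(D,Y)$, if $f$ is continuous and there are $T_i\in\LL(X,Y)$ and $b_i\in Y$ ($i\in\mathbb N$) such that
\begin{equation}\label{cpl}
D=\bigcup_{i\in\mathbb N}P_i,\quad\text{where } P_i:=\{x\in D:\ f(x)=T_ix+b_i\}.
\end{equation}
The pieces $P_i$ need not be convex, and the cover need not be locally finite.

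An operator $S\in\LL(X,Y)$ is a {\it slope} of $f$ on an open set $O\subset D$ if $f-S$ is constant on some nonempty open subset of $O$. When $O$ is not named, it is the interior of $D$. The difference of two slopes is a {\it jump} of $f$. Recall that an operator is {\it strictly singular} if it is bounded below on no infinite dimensional subspace.

Formula (\ref{zy}) cannot hold exactly in this class, as the function $\max_n|x_n|$ on $\ell_2$ shows. We use the following substitute.

\medskip
\noindent{\bf Definition 1.1.} {\it An operator $T\in\LL(X,Y)$ is a principal part of $f:X\to Y$ if, for every compact $K\subset X$ and all $R,\varepsilon>0$, every infinite dimensional closed subspace of $X$ contains an infinite dimensional closed subspace $X_1$ such that}
\begin{equation}\label{pp}
\|f(x_1+x_2)-Tx_1-f(x_2)\|\le\varepsilon\quad\forall (x_1,x_2)\in X_1\times K\text{ with }\|x_1\|\le R.
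\end{equation}

The subspace $X_1$ depends on $K$, $R$ and $\varepsilon$, but $T$ does not. Our main result, proved in Section 3, is the following. Here ``contains'' means ``contains an isomorphic copy of''.

\medskip
\noindent{\bf Main Theorem.} {\it Let $f\in\CPL(X,Y)$ be Lipschitz on bounded sets.\\
(i) If a jump of $f$ is bounded below on an infinite dimensional closed subspace $Z$, then $Z$ contains $c_0$ or $\ell_1$. In particular, all jumps of $f$ are strictly singular if $X$ or $Y$ contains neither $c_0$ nor $\ell_1$.\\
(ii) If $X$ contains neither $c_0$ nor $\ell_1$, for instance if $X$ is reflexive, then $f$ has a principal part, and any slope of $f$ is one.}
\medskip

Section 4 shows that this is sharp in three respects. First, there are Lipschitz counterexamples on both $c_0$ and $\ell_1$, so the theorem yields a characterization of the Banach spaces containing neither. Second, between Hilbert spaces the jumps of Lipschitz countably piecewise linear functions are exactly the compact operators. Third, for functions from $\ell_p$ to itself ($1<p<\infty$), the conclusions remain true under an $\alpha$-H\"older condition on bounded sets exactly when $\alpha>1/p$. Section 5 gives applications. To our knowledge, the Main Theorem is new even for $X=Y=\ell_2$.

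The proof in \cite{ZY} joins two pieces by a finite chain of neighbours. Across each common face the jump has rank at most one, which is Hadamard's jump condition (cf. \cite{BJ}). With countably many pieces there may be no such chain. Indeed, already in finite dimensions Kirchheim and Preiss found a nonaffine Lipschitz map with five gradients, no two of which differ by a matrix of rank one (see \cite{Ki}). The theory of differentiability and affine approximation of Lipschitz maps \cite{BJLPS,LP} produces affine behaviour near suitably chosen points, whereas our question is to compare the linear parts at distant points.

The closest infinite dimensional results concern real-valued functions. An infinite dimensional Banach space contains $c_0$ if it is polyhedral \cite{Fo}, or if it has an equivalent norm or a bump function depending locally on finitely many coordinates \cite{PWZ,FZ}. In Section 2 we borrow from this literature the device of symmetrizing a bounded set until it becomes small; see also the compact variational principle in \cite[Chapter V]{DGZ}. We combine it with a transfinite induction, which removes any assumption of local finiteness. The way a copy of $\ell_1$ is produced in Section 3 is modelled on the argument for octahedral norms \cite{Go}.

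\section{Level sets in spaces not containing $c_0$}
Open and closed balls are denoted by $B(x,r)$ and $B[x,r]$, and $Y^n$ carries the maximum norm. We write $S\sim T$ if $S-T$ is strictly singular. We use three classical facts.

\smallskip
\noindent(F1) The strictly singular operators form a linear space, which contains the compact operators and is stable under composition with bounded operators. Hence $\sim$ is an equivalence relation, and $(S_1,\dots,S_n):X\to Y^n$ is strictly singular if each $S_j$ is. A strictly singular perturbation of a Fredholm operator is Fredholm with the same index \cite[Section 2.c]{LT}. By the spectral theorem, a strictly singular operator between Hilbert spaces is compact.

\smallskip
\noindent(F2) If $X$ does not contain $c_0$ and $\sum_n|\langle x^*,h_n\rangle|<\infty$ for all $x^*\in X^*$, then $\sum_nh_n$ converges unconditionally \cite{BP}. In that case the sums $\pm h_1\pm\dots\pm h_n$ ($n\in\mathbb N$) form a relatively compact set.

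\smallskip
\noindent(F3) Suppose that unit vectors $v_1,v_2,\dots$ are chosen successively. At each step one can prescribe a closed subspace of finite codimension, depending only on the earlier vectors, so that any choice from these subspaces gives a basic sequence with constant at most $2$. This is Mazur's construction \cite[Section 1.a]{LT}. For $y=\sum_j\lambda_jv_j$, the partial sums then have norm at most $2\|y\|$, and $|\lambda_j|\le4\|y\|$.

\begin{lem}\label{basic}
(i) A countably piecewise linear function has a slope on every nonempty open subset of its domain.\\
(ii) If $T$ is a principal part of $f:X\to Y$, then $S\sim T$ for every slope $S$ of $f$.
\end{lem}

\begin{proof}
The sets $P_i$ are relatively closed, so (i) follows from Baire's theorem. For (ii), let $f-S$ be constant on $B[x,R]$ and take $K=\{x\}$ in (\ref{pp}). Then $\|(S-T)|_{X_1}\|\le\varepsilon/R$. Such an $X_1$ exists in every infinite dimensional closed subspace and for every $\varepsilon>0$.
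\end{proof}

The next proposition says that the approximate level sets of a function with strictly singular slopes reach the boundary of its domain. Only continuity is required of the function.

\begin{pro}\label{escape}
Suppose that $X$ does not contain $c_0$. Let $O\subset X$ be bounded and open, and let $g\in\CPL(\cl(O),Y)$ have only strictly singular slopes on $O$. Then, for every $x_0\in O$, every infinite dimensional subspace $Z$ of $X$ and every $\delta>0$, there is $x\in\bd(O)$ such that
\begin{equation}\label{level}
\dist(x-x_0,Z)<\delta\quad\text{and}\quad\|g(x)-g(x_0)\|<\delta.
\end{equation}
\end{pro}

\begin{proof}
Let $T_i$, $b_i$ and $P_i$ be as in (\ref{cpl}) for $g$, and let $E$ be the set of all $x\in\cl(O)$ satisfying (\ref{level}). Suppose that $E$ misses $\bd(O)$. Then $E$ is an open subset of $O$ containing $x_0$. For a weakly open set $V\subset X\times Y$, put
$$E_V:=\{x\in E:\ (x,g(x))\in V\}.$$
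By a {\it cell} we mean a nonempty set
$$W=\bigcap_{j=1}^n\theta_j^{-1}(E_{V_j})\qquad(n\ge1),$$
together with its list of {\it constraints} $(\theta_j,V_j)$. Here each $V_j$ is weakly open, and each $\theta_j$ has the form $h\mapsto a_j+h$ or $h\mapsto a_j-h$ with $a_j\in X$. Every cell is open and has diameter at most $\diam(O)$. The set $E$ is a cell. The $j$th constraint is {\it flat} if $\theta_j(W)\subset P_i$ for some $i$.

Define decreasing closed sets $\Sigma_\xi$ for ordinals $\xi$. Put $\Sigma_0:=\cl(O)$ and take intersections at limit ordinals. Obtain $\Sigma_{\xi+1}$ from $\Sigma_\xi$ by deleting each point that has an open neighbourhood $N$ with $\Sigma_\xi\cap N\subset P_i$ for some $i$. By Baire's theorem, $\Sigma_{\xi+1}\ne\Sigma_\xi$ whenever $\Sigma_\xi\neq\emptyset$. Hence some $\Sigma_\xi$ is empty.

Say that a cell $W$ is of {\it order} $\xi$ if each of its constraints is flat or satisfies $\cl(\theta_j(W))\cap\Sigma_\xi=\emptyset$. Let $\xi$ be the least ordinal for which a cell of order $\xi$ exists, and let $W$ be such a cell.

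\smallskip
{\bf Step 1} (No cell has only flat constraints). Suppose that $\theta_j(W)\subset P_{i_j}$ for all $j$. Each $\theta_j(W)$ is a nonempty open subset of $O$, so each $S_j:=T_{i_j}$ is strictly singular. Fix $h\in W$ and put $x_j:=\theta_j(h)$. Choose closed subspaces $N_j\subset X\times Y$ of finite codimension with $(x_j,g(x_j))+N_j\subset V_j$. The subspace $\{v\in Z:\ (v,S_jv)\in N_j\text{ for all }j\}$ is infinite dimensional. By (F1), it contains a unit vector $v$ with
$$\diam(O)\,\|S_jv\|<\delta-\|g(x_j)-g(x_0)\|\quad\text{for all }j.$$
Let $s$ be the first positive number with $h+sv\notin W$. Then $s\le\diam(O)$. Since $P_{i_j}$ is closed, it contains $\theta_j(h+sv)=x_j\pm sv$, and so
$$g(x_j\pm sv)=g(x_j)\pm sS_jv.$$
By the choice of $v$, the point $x_j\pm sv$ satisfies (\ref{level}) and belongs to $E_{V_j}$. Thus $h+sv\in W$, a contradiction. In particular, $\xi>0$.

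\smallskip
{\bf Step 2} (Making the cell small). Take $h_0\in W$. Given $h_0,\dots,h_k$, put
$$F_k:=\{h_0\pm h_1\pm\dots\pm h_k\},\qquad W_k:=\{h:\ F_k+h\subset W\text{ and }F_k-h\subset W\},$$
where all choices of signs are allowed. Let $r_k:=\sup_{h\in W_k}\|h\|$, and choose $h_{k+1}\in W_k$ with $\|h_{k+1}\|\ge r_k/2$. By induction $F_k\subset W$, so $0\in W_k$ and the construction continues. Since $W$ is bounded, $\sum_k|\langle x^*,h_k\rangle|<\infty$ for all $x^*\in X^*$. By (F2), $r_k\to0$ and $F:=\cl(\bigcup_kF_k)$ is a compact subset of $\cl(W)$.

Each $W_k$ is a cell, with the constraints $(h\mapsto\theta_j(z\pm h),V_j)$ for $z\in F_k$. The image of $W_k$ under such a map lies in $\theta_j(W)\cap B[\theta_j(z),r_k]$. Hence a flat constraint of $W$ gives only flat constraints of $W_k$.

Suppose that the $j$th constraint of $W$ is not flat. Then the compact set $\theta_j(F)$ misses $\Sigma_\xi$, so each of its points lies in $\Sigma_\zeta\setminus\Sigma_{\zeta+1}$ for some $\zeta<\xi$. We can therefore cover $\theta_j(F)$ by finitely many open sets $N$, each satisfying $\Sigma_\zeta\cap N\subset P_i$ for some $\zeta<\xi$ and some $i$. For large $k$, every ball $B[\theta_j(z),r_k]$ with $z\in F_k$ lies in one of these sets.

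Let $\zeta_0<\xi$ be the largest of the finitely many ordinals used for the various $j$, and let $W':=W_k$ with $k$ large. Every constraint $(\theta,V)$ of $W'$ is then flat or satisfies
\begin{equation}\label{almost}
\cl(\theta(W'))\cap\Sigma_{\zeta_0}\subset P_i\quad\text{for some }i.
\end{equation}

{\bf Step 3} (Lowering the order). Treat the constraints satisfying (\ref{almost}) one after another. If $\theta(W')\subset P_i$, the constraint is flat. Otherwise there are $x\in\theta(W')$ and $y^*\in Y^*$ with $\langle y^*,g(x)-T_ix-b_i\rangle>1$. Replace $V$ by the weakly open set
$$V\cap\{(x',y):\ \langle y^*,y-T_ix'-b_i\rangle>1\}.$$
The cell $W'$ shrinks but stays nonempty. By continuity of $g$, the set $\cl(\theta(W'))$ now misses $P_i$, so by (\ref{almost}) it misses $\Sigma_{\zeta_0}$. Shrinking the cell preserves what is known about its other constraints. We end with a cell of order $\zeta_0<\xi$, contrary to the choice of $\xi$.
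\end{proof}

For uniformly continuous functions, one direction can serve a whole compact set of base points.

\begin{pro}\label{direction}
Suppose that $X$ does not contain $c_0$. Let $\Omega\subset X$ be open, let $u\in\CPL(\Omega,Y)$ be uniformly continuous, and put $O:=\{x\in\Omega:\ u(x)\ne0\}$. Let $S\in\LL(X,Y)$ be equivalent to every slope of $u$ on $O$. Let $K\subset\cl(O)$ be compact and let $t>0$ satisfy $K+B[0,2t]\subset\Omega$. Then, for every $\varepsilon>0$, every infinite dimensional subspace $Z$ of $X$ contains a unit vector $v$ such that
$$\|u(x+\lambda v)-u(x)-\lambda Sv\|\le\varepsilon\quad\forall (x,\lambda)\in K\times[-t,t].$$
\end{pro}

\begin{proof}
Let $\omega$ be the modulus of continuity of $g:=u-S$, and let $\gamma\in(0,t)$. Choose points $x_1,\dots,x_n\in O$ within distance $\gamma$ of $K$, and nonzero $\lambda_1,\dots,\lambda_n\in[-t,t]$, so that each $(x,\lambda)\in K\times[-t,t]$ satisfies $\|x-x_k\|\le\gamma$ and $|\lambda-\lambda_k|\le\gamma$ for some $k$. Take unit functionals $y_k^*$ with $\langle y_k^*,u(x_k)\rangle=\|u(x_k)\|>0$. Put
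$$Z_0:=\{z\in Z:\ \langle y_k^*,Sz\rangle=0\ \ \forall k\},\qquad O':=\{h\in B(0,1):\ x_k+\lambda_kh\in O\ \ \forall k\}.$$

The function $h\mapsto(g(x_k+\lambda_kh))_{k=1}^n$ belongs to $\CPL(\cl(O'),Y^n)$. The $k$th component of any of its slopes on $O'$ is $\lambda_k$ times a slope of $g$ on $O$. By (F1), all these slopes are strictly singular. Given $\delta\in(0,1)$, Proposition \ref{escape} with base point $0$ yields $h\in\bd(O')$ such that
$$\dist(h,Z_0)<\delta\quad\text{and}\quad\|g(x_k+\lambda_kh)-g(x_k)\|<\delta\quad\forall k.$$
If $\delta$ is small enough, then
$$\langle y_k^*,u(x_k+\lambda_kh)\rangle\ge\|u(x_k)\|-\delta-t\|S\|\delta>0\quad\forall k.$$
Thus all the points $x_k+\lambda_kh$ lie in $O$. Since $h\in\bd(O')$, this forces $\|h\|=1$. Hence there is a unit vector $v\in Z_0$ with $\|v-h\|<2\delta$. For $(x,\lambda)\in K\times[-t,t]$ we get
$$\|g(x+\lambda v)-g(x)\|\le\omega(2\gamma+2t\delta)+\delta+\omega(\gamma).$$
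This is at most $\varepsilon$ if first $\gamma$ and then $\delta$ are chosen small.
\end{proof}

\section{Countably piecewise linear vector-valued functions}
Let $p>1$. The space $X$ is {\it asymptotically uniformly smooth of power type $p$} if there is $\kappa>0$ with the following property. For each unit vector $a$ and each $s\in(0,1]$, some closed subspace $N$ of finite codimension satisfies
\begin{equation}\label{aus}
\|a+sv\|\le1+\kappa s^p\quad\text{for all unit vectors }v\in N.
\end{equation}
A Hilbert space has this property with $p=2$ and $N=a^\perp$. The space $\ell_p$ has it with $\kappa=2^p$: choose a tail of coordinates on which $a$ has norm at most $s$, and let $N$ consist of the vectors supported there.

To treat Lipschitz and H\"older functions together, we call a pair $(X,\alpha)$ with $\alpha\in(0,1]$ {\it admissible} if $X$ does not contain $c_0$ and one of the following holds:

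\smallskip
(a) $\alpha=1$ and $X$ does not contain $\ell_1$;

(b) $X$ is asymptotically uniformly smooth of power type $p$ for some $p>1/\alpha$.

\smallskip
\noindent We first consider a single class of slopes bordering on a region where the function vanishes.

\begin{pro}\label{interface}
Let $(X,\alpha)$ be admissible and let $u\in\CPL(B(0,10),Y)$ be $\alpha$-H\"older. Suppose that $u$ vanishes on a nonempty open subset of $B(0,1)$, but not on all of $B(0,1)$. If $S\in\LL(X,Y)$ is equivalent to every slope of $u$ on $O:=\{x:\ u(x)\ne0\}$, then $S$ is strictly singular.
\end{pro}

\begin{proof}
Suppose that $\|Sz\|\ge\beta\|z\|$ on an infinite dimensional subspace $Z$, where $\beta>0$. Let $L$ be the H\"older constant of $u$. Fix $c\in B(0,1)$ such that $u$ vanishes near $c$.

\smallskip
{\it Case (a).} We construct a copy of $\ell_1$. Choose $e\in X$ and $d\in(0,1)$ such that
$$c+e\in B(0,1),\qquad B(c,d)\cap O=\emptyset,\qquad B(c+e,d)\subset O.$$
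For $\|y\|<d$, define
$$\tau(y):=\inf\{s\in[0,1]:\ c+y+se\in O\},\qquad q(y):=c+y+\tau(y)e.$$
Since $O$ is open and $c+y\notin O$, the infimum is not attained. Hence $q(y)\in\cl(O)$ and $u(q(y))=0$.

We choose unit vectors $v_1,v_2,\dots$ in $Z$ successively. Given $v_1,\dots,v_{j-1}$, let
$$K_j:=\cl(O)\cap\{c+y+se:\ y\in{\rm span}\{v_1,\dots,v_{j-1}\},\ \|y\|\le d,\ 0\le s\le1\}.$$
This is a compact subset of $B(0,2)$. By Proposition \ref{direction}, we can take $v_j\in Z$ in the subspace prescribed by (F3) so that
\begin{equation}\label{vj}
\|u(x+\lambda v_j)-u(x)-\lambda Sv_j\|\le2^{-j-3}\beta d\quad\forall (x,\lambda)\in K_j\times[-1,1].
\end{equation}

Let $y\in{\rm span}\{v_1,\dots,v_{j-1}\}$ and $y':=y+\lambda v_j$ both have norm less than $d$, where $2^{-j-2}d<|\lambda|\le1$. Taking $x=q(y)$ in (\ref{vj}) gives
$$\|u(c+y'+\tau(y)e)\|\ge\beta|\lambda|/2>0.$$
Thus $\tau(y')\le\tau(y)$. Since $u$ vanishes at $c+y'+\tau(y')e$, the Lipschitz condition yields
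\begin{equation}\label{drop}
\beta|\lambda|/2\le L\|e\|\,(\tau(y)-\tau(y')).
\end{equation}

Now let $\|\sum_{j=1}^n\lambda_jv_j\|\le d/4$. By (F3), $|\lambda_j|\le d$ and all partial sums have norm at most $d/2$. Let $J:=\{j:\ |\lambda_j|>2^{-j-2}d\}$. Then $\sum_{j\notin J}|\lambda_j|\le d/4$, so the partial sums of $\sum_{j\in J}\lambda_jv_j$ have norm less than $d$. Apply (\ref{drop}) to consecutive partial sums of the latter and add. Since $0\le\tau\le1$, we obtain
$$\sum_{j=1}^n|\lambda_j|\le\frac{2L\|e\|}{\beta}+\frac d4.$$
The bound does not depend on $n$ or on the coefficients. By homogeneity, $(v_j)$ is equivalent to the unit vector basis of $\ell_1$, contrary to (a).

\smallskip
{\it Case (b).} Now put $d:=\dist(c,O)\in(0,2)$, so that $u$ vanishes on $B[c,d]$. Let $0<t<\min\{d,1\}$ and choose $x\in O$ with $d':=\|x-c\|<d+t^p$. Take $N$ as in (\ref{aus}) for $a=(x-c)/d'$ and $s=t/d'$. For every unit vector $v\in N$,
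$$\|x+tv-c\|\le d'+\kappa (d')^{1-p}t^p\le d+Mt^p,\qquad M:=1+\kappa d^{1-p}.$$
Both $x$ and $x+tv$ are therefore within distance $Mt^p$ of $B[c,d]$. Hence $u$ has norm at most $LM^\alpha t^{p\alpha}$ at both points. Proposition \ref{direction}, applied to $K=\{x\}$, the subspace $Z\cap N$ and $\varepsilon=\beta t/2$, gives a unit vector $v\in Z\cap N$ with
$$\beta t\le t\|Sv\|\le\beta t/2+2LM^\alpha t^{p\alpha}.$$
Since $p\alpha>1$, this is impossible for small $t$.
\end{proof}

A Baire category argument reduces the general situation to the one just treated.

\begin{them}\label{jumps}
Let $(X,\alpha)$ be admissible, let $\Omega\subset X$ be open and connected, and let $f\in\CPL(\Omega,Y)$ be locally $\alpha$-H\"older. Then every jump of $f$ is strictly singular.
\end{them}

\begin{proof}
Let $\Sigma$ be the set of all $x\in\Omega$ such that $f$ has two inequivalent slopes on every open neighbourhood of $x$ in $\Omega$. It is relatively closed. By Lemma \ref{basic}(i), each $x\in\Omega\setminus\Sigma$ determines one equivalence class, namely that of the slopes near $x$, and this class is locally constant. Since $\Omega$ is connected, it suffices to show that $\Sigma=\emptyset$.

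Suppose not. By Baire's theorem, there is an open ball $B\subset\Omega$ centred at a point of $\Sigma$ such that $f$ is $\alpha$-H\"older on $B$ and $\Sigma\cap B\subset P_i$ for some $i$. Subtracting $T_i+b_i$ from $f$ does not change $\Sigma$. After a translation and a dilation, we may thus assume that
$$B=B(0,10),\qquad 0\in\Sigma,\qquad f=0\text{ on }\Sigma\cap B.$$
There are inequivalent operators $S,S'$ and nonempty open sets $U,U'\subset B(0,1)$ such that $f-S$ is constant on $U$ and $f-S'$ is constant on $U'$. One of the two operators, say $S$, is not strictly singular.

Let $G$ be the open set of all points of $B\setminus\Sigma$ whose class is that of $S$. Then $U\subset G$ and $U'\cap G=\emptyset$. As the class is locally constant off $\Sigma$, we have $\bd(G)\cap B\subset\Sigma$. Define $u:=f$ on $G$ and $u:=0$ on $B\setminus G$. A segment from a point of $G$ to a point of $B\setminus G$ meets $\bd(G)\cap B$, where $f$ vanishes. Hence $u$ is $\alpha$-H\"older, and $u\in\CPL(B,Y)$.

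The function $u$ vanishes on $U'$. It does not vanish identically on $U$, because $S\neq0$. All its slopes on $\{u\ne0\}\subset G$ are equivalent to $S$. By Proposition \ref{interface}, $S$ is strictly singular, a contradiction.
\end{proof}

\begin{coro}\label{general}
Let $X$ and $Y$ be arbitrary Banach spaces and let $f\in\CPL(X,Y)$ be locally Lipschitz.\\
(i) Every infinite dimensional closed subspace on which a jump of $f$ is bounded below contains $c_0$ or $\ell_1$.\\
(ii) Suppose that $X$ or $Y$ contains neither $c_0$ nor $\ell_1$. Then all jumps of $f$ are strictly singular. If one slope is a Fredholm operator, then all slopes are Fredholm with the same index.
\end{coro}

\begin{proof}
Let $f-S$ be constant near $a$, let $f-S'$ be constant near $a'$, and let $S-S'$ be bounded below on an infinite dimensional closed subspace $Z$. If $Z$ contains neither $c_0$ nor $\ell_1$, the same is true of $X':=Z+\R(a'-a)$. The function $h\mapsto f(a+h)$ on $X'$ has the slopes $S|_{X'}$ and $S'|_{X'}$, which contradicts Theorem \ref{jumps}. This proves (i). Since such a $Z$ embeds in both $X$ and $Y$, (ii) follows from (i) and (F1).
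\end{proof}

We now pass from the slopes to the function itself.

\begin{them}\label{rep}
Let $(X,\alpha)$ be admissible and let $f\in\CPL(X,Y)$ be $\alpha$-H\"older on bounded sets. Then $f$ has a principal part. More precisely, $T$ is a principal part of $f$ if and only if $T$ is equivalent to a slope of $f$.
\end{them}

\begin{proof}
By Lemma \ref{basic}, only the ``if'' part needs proof. Let $T$ be equivalent to one slope of $f$. By Theorem \ref{jumps} it is equivalent to all of them. The function $u:=(f,1)$, with values in $Y\times\R$, has no zeros. Hence Proposition \ref{direction} applies to $u$ and $S:=(T,0)$ on any open ball.

Fix $K$, $R$, $\varepsilon$ and an infinite dimensional closed subspace $Z$. Using that proposition and (F3), choose a normalized basic sequence $(v_j)$ in $Z$, with constant at most $2$, such that
$$\|f(x+\lambda v_j)-f(x)-\lambda Tv_j\|\le2^{-j}\varepsilon$$
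whenever $|\lambda|\le4R$ and $x\in K+\sum_{k<j}[-4R,4R]\,v_k$. Let $X_1$ be its closed linear span. If $x_1=\sum_j\lambda_jv_j$ has norm at most $R$, then $|\lambda_j|\le4R$ for all $j$. Given $x_2\in K$, apply the inequality with $\lambda=\lambda_j$ and $x=x_2+\sum_{k<j}\lambda_kv_k$, and sum over $j$. By continuity of $f$, this gives (\ref{pp}).
\end{proof}

Corollary \ref{general} and Theorem \ref{rep} prove the Main Theorem. The geometry of the spaces matters only when the linear parts span an infinite dimensional space. Otherwise the exact formula (\ref{zy}) holds, however many pieces there are. The proof is a standard use of the symmetry of second derivatives.

\begin{pro}\label{finite}
Let $X$ and $Y$ be normed spaces, let $\mathcal M$ be a finite dimensional subspace of $\LL(X,Y)$, and let $f:X\to Y$ be Lipschitz on bounded sets. Suppose that, for each finite dimensional subspace $V\subset X$, the restriction $f|_V$ has a derivative in $\{M|_V:\ M\in\mathcal M\}$ almost everywhere. Then there are $T\in\mathcal M$ and a closed subspace $X_1$ of finite codimension such that $f-T$ takes its values in a finite dimensional subspace and
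$$f(x_1+x)=Tx_1+f(x)\quad\forall(x_1,x)\in X_1\times X.$$
\end{pro}

\begin{proof}
Let $m:=\dim(\mathcal M)$. Write $\mathcal M=\mathcal M_0\oplus\mathcal M_1$, where $\mathcal M_0$ consists of the members of finite rank, and let $X_1$ be the common kernel of $\mathcal M_0$. Every nonzero member of $\mathcal M_1$ has infinite rank on $X_1$. By compactness of the unit sphere of $\mathcal M_1$, there is a finite dimensional $V_0\subset X_1$ with $\dim M(V_0)>m$ for all $M\in\mathcal M\setminus\mathcal M_0$.

Let $V\supset V_0$ be a finite dimensional subspace such that $M\mapsto M|_V$ is injective on $\mathcal M$. By the hypothesis, $f(V)$ lies in a finite dimensional subspace. A mollification $w$ of $f|_V$ satisfies $w'(x)=M(x)|_V$ with $M:V\to\mathcal M$ smooth. For $h,k\in V$, symmetry of $w''(x)$ gives
$$(M'(x)h)k=(M'(x)k)h\in\{Ah:\ A\in\mathcal M\}.$$
So $M'(x)h$ has rank at most $m$ on $V$, and it belongs to $\mathcal M_0$. The $\mathcal M_1$-component of $M(x)$ is therefore a constant $T_w$. Consequently $w-T_w$ is constant along $X_1\cap V$, and its increments lie in the finite dimensional span of the ranges of $\mathcal M_0$.

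We have $T_wv=w(v)-w(0)$ for $v\in V_0$, and restriction to $V_0$ is injective on $\mathcal M_1$. Hence, as the mollifier shrinks, $T_w$ converges to an operator $T\in\mathcal M_1$ that does not depend on $V$. The two properties of $w-T_w$ pass to $(f-T)|_V$. Any finite subset of $X$ lies in some such $V$, so the result follows.
\end{proof}

If $f$ is Lipschitz on bounded sets and satisfies (\ref{cpl}) with all $T_i\in\mathcal M$, then $f|_V$ has derivative $T_i|_V$ at every density point of $P_i\cap V$. Proposition \ref{finite} thus includes Theorem ZY.

\section{Sharpness of the assumptions}
The examples in this section are defined on $\R\times E$, which is isomorphic to $E$ when $E$ is $c_0$ or $\ell_p$. We write $t^+:=\max\{t,0\}$.

\begin{pro}\label{examples}
Let $E=c_0$, or $E=\ell_p$ with $1\le p<\infty$. There is $f\in\CPL(\R\times E,E)$ that has both $0$ and the projection $(t,x)\mapsto x$ as slopes, and hence has no principal part. This function is Lipschitz if $E=c_0$ or $E=\ell_1$. It is $\frac1p$-H\"older on bounded sets if $E=\ell_p$.
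\end{pro}

\begin{proof}
For $E=c_0$, let $f(t,x)_n$ be the point of $[-t^+,t^+]$ nearest to $x_n$. This function is Lipschitz. It equals $0$ when $t\le0$, and it equals $x$ when $\|x\|<t$. For $t>0$, the set $\{n:\ |x_n|>t\}$ is finite, and $f(t,x)$ is given by a continuous linear formula determined by this set and the signs of $x$ on it. There are countably many such formulas.

Let $E=\ell_p$. Define $\psi:[0,\infty)\to[0,\infty)$ by $\psi(0)=0$ and $\psi(2^k)=2^{kp}$ for $k\in\mathbb Z$, with $\psi$ affine on each $[2^k,2^{k+1}]$. Then $\psi$ is convex and strictly increasing. Moreover $s^p\le\psi(s)\le(2s)^p$, and $\psi'(s)\le2^ps^{p-1}$ almost everywhere. Put $\Psi(x):=\sum_n\psi(|x_n|)$. By H\"older's inequality,
\begin{equation}\label{Psi}
|\Psi(x)-\Psi(x')|\le2^p(\|x\|+\|x'\|)^{p-1}\|x-x'\|.
\end{equation}

For $\lambda\ge0$, let $\sigma_\lambda(x)_n:={\rm sgn}(x_n)(|x_n|-\lambda)^+$ be soft thresholding. As $\lambda$ runs from $0$ to $\|x\|_\infty$, the value $\Psi(\sigma_\lambda(x))$ decreases continuously and strictly from $\Psi(x)$ to $0$. Define
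$$f(t,x):=\sigma_\lambda(x),\quad\text{where }\lambda\in[0,\|x\|_\infty]\text{ solves }\Psi(\sigma_\lambda(x))=\min\{t^+,\Psi(x)\}.$$
Then $f(t,x)=0$ for $t\le0$ and $f(t,x)=x$ for $t\ge\Psi(x)$. Both regions have nonempty interior.

If $0<t<\Psi(x)$, then $\lambda>0$, and $J:=\{n:\ |x_n|>\lambda\}$ is finite and nonempty. Fix $J$, the signs of $x_n$ for $n\in J$, and for each $n\in J$ a dyadic interval containing $|x_n|-\lambda$. With these data fixed, the equation $\sum_{n\in J}\psi(|x_n|-\lambda)=t$ is affine in $(t,x,\lambda)$, and the coefficient of $\lambda$ is nonzero. It expresses $\lambda$, and hence $f(t,x)$, as a continuous affine function of $(t,x)$. There are countably many choices of the data.

It remains to prove the continuity estimate. For $a\ge b\ge0$, convexity gives $\psi(a)-\psi(b)\ge\psi(a-b)\ge(a-b)^p$. Therefore
\begin{equation}\label{soft}
\|\sigma_\lambda(x)-\sigma_\mu(x)\|^p\le|\Psi(\sigma_\lambda(x))-\Psi(\sigma_\mu(x))|\quad\forall\lambda,\mu\ge0.
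\end{equation}
Let $\|x\|,\|x'\|\le R$. Put $y:=f(t,x)=\sigma_\lambda(x)$, $y':=f(t',x')$ and $w:=\sigma_\lambda(x')$. Then $\|y-w\|\le\|x-x'\|$. By (\ref{soft}) for $x'$, the definition of $f$ and (\ref{Psi}),
\begin{align*}
\|y'-w\|^p&\le|\Psi(y')-\Psi(y)|+|\Psi(y)-\Psi(w)|\\
&\le|t-t'|+2^{p+1}(2R)^{p-1}\|x-x'\|.
\end{align*}
Hence $f$ is $\frac1p$-H\"older on bounded sets. For $p=1$ the constants do not depend on $R$.

In all cases the two slopes are inequivalent, so Lemma \ref{basic}(ii) excludes a principal part.
\end{proof}

\begin{them}\label{char}
For a Banach space $E$, the following statements are equivalent:\\
(i) $E$ contains neither $c_0$ nor $\ell_1$.\\
(ii) For every Banach space $X$, every Lipschitz $f\in\CPL(X,E)$ has only strictly singular jumps.\\
(iii) For every closed subspace $X$ of $E$, every Lipschitz $f\in\CPL(X,E)$ has a principal part.\\
If $E$ has an unconditional basis, they are also equivalent to each of the following:\\
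(iv) Every Lipschitz $f\in\CPL(E,E)$ has a principal part.\\
(v) $E$ is reflexive.
\end{them}

\begin{proof}
By Corollary \ref{general} and Theorem \ref{rep}, (i) implies (ii) and (iii). If a subspace $X\subset E$ is isomorphic to $c_0$ or $\ell_1$, then Proposition \ref{examples} gives a function $f:X\to X$ violating both (ii) and (iii).

The implications (v)$\Rightarrow$(i) and (iii)$\Rightarrow$(iv) are clear. By James' theorem, a nonreflexive space $E$ with an unconditional basis admits a bounded projection $\Pi$ onto a subspace $X$ isomorphic to $c_0$ or $\ell_1$ \cite[Section 3.3]{AK}. With $f$ as above, $f\circ\Pi$ has two inequivalent slopes. This proves (iv)$\Rightarrow$(v).
\end{proof}

\begin{them}\label{holder}
Let $X=\ell_p$ with $1<p<\infty$, or let $X$ be an infinite dimensional Hilbert space and $p=2$. For $\alpha\in(0,1]$, the following statements are equivalent:\\
(i) $\alpha>1/p$.\\
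(ii) Every $f\in\CPL(X,X)$ that is $\alpha$-H\"older on bounded sets has a principal part.\\
(iii) Every such $f$ has only strictly singular jumps.
\end{them}

\begin{proof}
Under (i) the pair $(X,\alpha)$ is admissible, so Theorem \ref{rep} gives (ii). Lemma \ref{basic}(ii) gives (ii)$\Rightarrow$(iii). If $\alpha\le1/p$, the function in Proposition \ref{examples} violates (iii). In the Hilbert case, compose it with the orthogonal projection onto a copy of $\ell_2$.
\end{proof}

Finally, the conclusion of Theorem \ref{jumps} cannot be strengthened in Hilbert spaces.

\begin{them}\label{hilbert}
Let $X$ and $Y$ be infinite dimensional Hilbert spaces. An operator $T\in\LL(X,Y)$ is a jump of some Lipschitz $f\in\CPL(X,Y)$ if and only if $T$ is compact.
\end{them}

\begin{proof}
Necessity follows from Theorem \ref{jumps} and (F1). Let $T$ be compact. Write $T=\sum_{n\ge0}R_n$, where each $R_n$ has finite rank and $\|R_n\|\le4^{-n}$ for $n\ge1$. Put $\rho_0:=2\|R_0\|+1$ and $\rho_n:=2^{1-n}$ for $n\ge1$. In the space $R_n(X)$, choose a polytope $Q_n$ lying between the balls of radii $\rho_n$ and $2\rho_n$ about $0$. Fix a unit vector $a\in X$, and let $f_n(x)$ be the point of $\langle a,x\rangle^+Q_n$ nearest to $R_nx$. Each $f_n$ is continuous.

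Suppose that $t:=\langle a,x\rangle>0$ and that $f_n(x)$ lies in the relative interior of $tF$, where $F$ is a face of $Q_n$ (possibly $Q_n$ itself). Then
$$f_n(x)=\Pi_FR_nx+\langle a,x\rangle z_F.$$
Here $\Pi_F$ is the orthogonal projection onto the linear space parallel to $F$, and $z_F$ is the point of least norm in the affine hull of $F$. Thus $f_n$ is a continuous selection of finitely many linear operators of norm at most $\|R_n\|+2\rho_n$. Every segment splits into finitely many subsegments on which $f_n$ equals one of them. So $f_n$ is Lipschitz with this constant, and $f:=\sum_nf_n$ is Lipschitz.

If $\langle a,x\rangle\le0$, then $f(x)=0$. If $\langle a,x\rangle>0$, then $f_n(x)=R_nx$ whenever $\|R_n\|\|x\|\le\rho_n\langle a,x\rangle$. This holds for all large $n$, so $f\in\CPL(X,Y)$. It holds for every $n$ on the nonempty open set $\{x:\ \|x\|<2\langle a,x\rangle\}$. Hence $0$ and $T$ are slopes of $f$.
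\end{proof}

\section{Applications to vector optimization and approximation}
Let $C$ be a closed convex cone in $Y$, and consider the problem
\[
C\text{-Min } f(x)\quad\text{subject to }\varphi_j(x)\le0,\ j=1,\dots,l,\tag{CPLP}
\]
where $f\in\CPL(X,Y)$ and $\varphi_j\in\CPL(X,\R)$ are Lipschitz on bounded sets. Let $A$ be its feasible set. A point $\bar x\in A$ is a Pareto solution if $f(A)\cap(f(\bar x)-C)=\{f(\bar x)\}$.

With finitely many pieces, the reduction in \cite{ZY} starts from a subspace along which the constraints are constant and the objective is linear. The following is its counterpart for (CPLP).

\begin{coro}\label{vop}
Let $X$ be infinite dimensional and contain neither $c_0$ nor $\ell_1$, and let $T$ be a principal part of $f$.\\
(i) For every compact $K\subset A$ and all $R,\varepsilon>0$, there is an infinite dimensional closed subspace $X_1$ such that
$$\|f(x_1+x_2)-Tx_1-f(x_2)\|\le\varepsilon\quad\text{and}\quad|\varphi_j(x_1+x_2)-\varphi_j(x_2)|\le\varepsilon$$
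for all $j$, all $x_2\in K$ and all $x_1\in X_1$ with $\|x_1\|\le R$.\\
(ii) If $\dim(Y)<\infty$ or $f$ is bounded, then one can take $T=0$. In that case, for every Pareto solution $\bar x$ there is a sequence $(z_n)$ in $X$ with $\|z_n\|\to\infty$, $f(z_n)\to f(\bar x)$ and $\varphi_j(z_n)\to\varphi_j(\bar x)$ for all $j$.
\end{coro}

\begin{proof}
Every slope of $(f,\varphi_1,\dots,\varphi_l)$ is equivalent to $(T,0,\dots,0)$, so (i) follows from Theorem \ref{rep}. If $\dim(Y)<\infty$, then $T\sim0$. If $\|f\|\le M$ on $X$, then (\ref{pp}) gives $\|T|_{X_1}\|\le(2M+\varepsilon)/R$. Since $R$ is arbitrary, again $T\sim0$. By Theorem \ref{rep}, $0$ is then a principal part. Now apply (i) with $K=\{\bar x\}$, $R=n$ and $\varepsilon=1/n$.
\end{proof}

The theorems also apply to solution maps, where the Lipschitz condition is often automatic.

\begin{coro}\label{proj}
Let $Q$ be a nonempty closed convex subset of an infinite dimensional Hilbert space, and suppose that the metric projection $\Pi_Q$ is countably piecewise linear. Then its slopes are orthogonal projections, any two of which differ by a compact operator. They all have finite rank if $Q$ is bounded. They all have finite dimensional kernel if ${\rm int}(Q)\ne\emptyset$.
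\end{coro}

\begin{proof}
Let $\Pi_Q(x)=Sx+b$ on a nonempty open set. Since $\Pi_Q$ is nonexpansive, $\|S\|\le1$. The identity $\Pi_Q(x+s(x-\Pi_Q(x)))=\Pi_Q(x)$ for $s>0$ gives $S(x-Sx-b)=0$ on that set. Hence $S^2=S$, and $S$ is an orthogonal projection. The jumps are compact by Theorem \ref{hilbert}. If $Q$ is bounded, then $S\sim0$ by Corollary \ref{vop}(ii) and Lemma \ref{basic}(ii). If ${\rm int}(Q)\neq\emptyset$, then the identity $I$ is a slope, so $I-S\sim0$. A strictly singular projection has finite rank.
\end{proof}

In finite dimensions, every continuous function is a uniform limit of piecewise linear functions on each ball. In an infinite dimensional reflexive Banach lattice this fails for the positive part $x\mapsto x^+$, which is the residual of the order constraint $x\le0$, even if countably many pieces are allowed.

\begin{coro}\label{approx}
Let $X$ be an infinite dimensional reflexive Banach lattice, and let $f\in\CPL(X,X)$ be Lipschitz on bounded sets. Then
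$$\sup_{\|x\|\le1}\|f(x)-x^+\|\ge\frac14.$$
\end{coro}

\begin{proof}
Let $\eta$ be the supremum and let $\varepsilon>0$. By Theorem \ref{rep} with $K=\{0\}$ and $R=1$, there is a unit vector $v$ with $\|f(v)+f(-v)-2f(0)\|\le2\varepsilon$. Since $v^++(-v)^+=|v|$ has norm $1$, we get $1\le4\eta+2\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\noindent{\bf Remark.} For functions defined on the whole of $X$, the counterexamples above need a complemented copy of $c_0$ or $\ell_1$ in $X$. We do not determine the possible jumps when $X$ contains only uncomplemented copies. This is why Theorem \ref{char} is stated in terms of target spaces and subspaces.

\end{document}
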